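\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[labelfont=bf]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}

\title{On the Convergence Time of Rational Delegations\\ in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the delegation games of Bloembergen, Grossi and Lackner, each of $n$ voters either spends effort to vote or delegates to a neighbor. They proved that best responses, started from direct voting, converge when voting is effortless, and they observed equally fast convergence with effort in simulations. We show how far this extends. On directed networks, two voters with arbitrarily small effort, together with arbitrarily little uncertainty about types, can make best responses in \emph{random} order take exponential time with high probability. In the same games almost every fixed order cycles forever. With deterministic types the process always converges within $O(n^2)$ passes over the voters, but an adversarial order can force $2^{\Omega(n)}$ moves, even on an undirected tree. On undirected networks where no two voters are equally good as representatives, every fixed order converges within $4n$ passes.
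\end{abstract}

\section{Introduction}

Liquid democracy \citep{blum2016} lets a voter hand her ballot to a proxy, who may hand it on in turn. The ballot is cast by the voter at the end of the chain, called a guru. Delegations can be revised, and one revision may prompt others: a guru who decides to save herself the work of voting thereby changes the representative of everyone who relied on her.

\citet{bgl2019} modeled the choice between voting and delegating as a \emph{delegation game}. Their Theorem~2 shows that, if voting costs no effort, voters who start from direct voting and best respond in any order reach a pure Nash equilibrium (NE). The argument breaks down when effort is positive. Nevertheless, in their simulations (250 voters of the same type on undirected networks) the process always converged, after about three passes on average, with or without effort. They note that they could not prove convergence with effort.

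\paragraph{Contribution}
We show that their convergence theorem does not survive arbitrarily small efforts, even if the order of play is random. Our main result (Theorem~\ref{thm:random}) is a family of games on directed networks of bounded degree. Only two agents have positive effort, and all parameters are arbitrarily close to those of a homogeneous effortless game. One well-ordered pass reaches an NE. Yet random best responses avoid every NE for $2^{\Omega(n)}$ turns with high probability, and all but an exponentially small fraction of the fixed orders cycle forever.

The other results show what this example needs. Uncertainty about types is necessary: with deterministic types the dynamics converges in every order, and within $O(n^2)$ passes (Theorem~\ref{thm:det}). This proves the convergence seen in the simulations. Effort still has a price there, as the worst-case number of moves rises from $O(n^2)$ to $2^{\Theta(n)}$ (Theorems~\ref{thm:tree} and~\ref{thm:det}). Barring ties, one-way arcs are necessary for a fixed order to cycle (Theorem~\ref{thm:undirected}). Table~\ref{tab:results} collects the results. The four theorems are proved in the body of the paper, and the remaining proofs are in the Appendix.

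\begin{table}[tb]
\centering\small
\begin{tabular}{l|p{4.2cm}|p{5.8cm}}
Schedule & Deterministic types & Probabilistic types\\ \hline
Arbitrary & $2^{\Theta(n)}$ moves in the worst case & can cycle, even on undirected networks\\ \hline
Fixed order & $O(n^2)$ passes & directed: can cycle for almost all orders\newline undirected, no ties: at most $4n$ passes\\ \hline
Independent draws & $O(n^3\log n)$ expected turns & converges almost surely\newline directed: can take $2^{\Omega(n)}$ turns
\end{tabular}
\caption{Best response dynamics with effort, started from direct voting.}
\label{tab:results}
\end{table}

\paragraph{Related Work}
Equilibria of related games have been studied for voters who value power \citep{zhang2021} and for arbitrary utilities over gurus \citep{noel2021}. \citet{brill2026} run best response dynamics experimentally in a model with random turnout.

Closest to our work are two papers by Escoffier, Gilbert and Pass-Lanneau, in which each voter has her own ranking of the possible gurus. \citet{egp2019} show that best responses in a suitably chosen order can cycle although an equilibrium exists. \citet{egp2020} prove convergence on complete networks for symmetrical and for distance-based preferences. Delegation games leave much less room for counterexamples, because all voters who can ever be connected rank the other agents in the same way (Fact~\ref{fact:normal}). Our main lower bound also does not choose the order of play. We know of no earlier example of cycling, or of superpolynomial convergence time, in the model of \citet{bgl2019}.

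Outside voting, \citet{ackermann2011} proved exponential lower bounds for random response dynamics in matching markets. Games in which best responses can cycle but can always be steered to an equilibrium are called weakly acyclic; see \citet{fabrikant2013}, who give an example from routing. The proof of Theorem~\ref{thm:tree} chains gadgets so that each switches the next one twice. This is a standard device, used for asynchronous shortest path algorithms \citep{lynch1996} and for opinion games \citep{ferraioli2016}. From \citet{egp2020} we borrow the notion of a round and the idea of sorting voters by an acceptance threshold.

\section{Preliminaries}

\subsection{Delegation Games}

We recall the model of \citet{bgl2019}. There are $n$ agents, who are the nodes of a directed network. The network is \emph{undirected} if its arc relation is symmetric. Agent $i$ has a type $\tau_i\in\{0,1\}$, an accuracy $q_i\le 1$ and an effort $e_i\ge 0$, with $q_i-e_i\ge 1/2$. Types are independent random variables, and $p_{i,j}=\mathbb P(\tau_i=\tau_j)$. A game has \emph{deterministic types} if every $\tau_i$ is constant. It is \emph{homogeneous} if these constants are equal, and \emph{effortless} if all $e_i=0$.

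In a profile each agent either votes or delegates to an out-neighbor. The \emph{chain} of $i$ is the sequence of agents obtained by following delegations from $i$. If it ends at a voting agent $g$, then $g$ is the guru of $i$. The \emph{followers} of $i$ are the other agents whose chains contain $i$. Utilities are
\[
u_i=\begin{cases}
q_i-e_i & \text{if $i$ votes,}\\
q_g\,p_{i,g}+(1-q_g)(1-p_{i,g}) & \text{if $i$ has guru $g\ne i$,}\\
1/2 & \text{if the chain of $i$ runs into a cycle.}
\end{cases}
\]

\subsection{Schedules and Best Responses}

Throughout the paper, the dynamics starts from the profile in which everybody votes. A \emph{schedule} is a sequence of agents, whose entries are called \emph{turns}. At her turn, an agent who can strictly increase her utility switches to a best response. We call this a \emph{move}. Ties between best responses are broken arbitrarily.

A \emph{pass} is a block of $n$ turns, one for each agent. More generally, we cut any schedule into consecutive \emph{rounds}, each ending as soon as every agent has had a turn in it. We consider three particular kinds of schedule:
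\begin{itemize}
\item \emph{fixed order}: the same pass is repeated forever;
\item \emph{shuffled passes}: each pass is ordered uniformly and independently at random;
\item \emph{independent draws}: each turn goes to a uniformly and independently chosen agent.
\end{itemize}

\subsection{Values, Thresholds and Drops}

Put $y_i=2\,\mathbb P(\tau_i=1)-1$. Delete every arc $(i,j)$ with $y_iy_j\le 0$, and ignore the agents with $y_i=0$, who are now isolated. Define the \emph{value} and the \emph{threshold} of agent $i$ by
\[
v_i=|y_i|\,(2q_i-1),\qquad t_i=\frac{2(q_i-e_i)-1}{|y_i|}.
\]
The \emph{signal} $s_i$ of agent $i$ is the value of her guru, so $s_i=v_i$ if she votes. Her \emph{payoff} $\pi_i$ is $t_i$ if she votes and $s_i$ if she delegates.

\begin{fact}\label{fact:normal}
The dynamics never uses a deleted arc and never creates a delegation cycle, and at all times $u_i=(1+|y_i|\,\pi_i)/2$ (proof in Appendix~\ref{app}).
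\end{fact}

So at her turn an agent takes the best among her threshold and the signals of those out-neighbors who are not her followers. Only the relative order of values and thresholds matters. Deterministic types give $t_i=v_i-2e_i\le v_i$, and effortless voting gives $t_i\ge v_i$. In general every order is possible.

\begin{fact}\label{fact:realize}
Let $\varepsilon>0$. Any assignment of real values and thresholds to the nodes of a network arises, up to a common increasing affine map, from a delegation game on that network in which $e_i\le\varepsilon$ and $\mathbb P(\tau_i=1)\ge1-\varepsilon$ for all $i$, and $e_i>0$ exactly when $t_i<v_i$ (proof in Appendix~\ref{app}).
\end{fact}

A move affects only the signals of the mover and her followers, and these agents share one signal both before and after it. A move that lowers this signal is a \emph{drop}, and the old signal is its \emph{height}. Changing one proxy for another always raises the signal, so there are two kinds of drop:
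\begin{itemize}
\item a \emph{resignation}, where a guru $i$ delegates for a signal in the interval $(t_i,v_i)$;
\item a \emph{withdrawal}, where a delegator $i$ with $v_i<s_i<t_i$ switches to voting.
\end{itemize}
An agent switches to voting only if her signal has fallen since she last delegated. Effortless games have no resignations, and therefore no first drop. Every move then raises the mover's signal, so there are at most $n(n-1)$ moves. This is the argument of \citet{bgl2019} in our notation. When both kinds of drop are present, they can sustain each other.

\begin{example}\label{ex:ring}
Take an undirected ring with agents $a_1,b_1,g_1,c_1,a_2,b_2,g_2,c_2$ in this cyclic order. The pair $(v,t)$ is $(3,3)$ for $a_k$, $(2,2)$ for $b_k$, $(5,1)$ for $g_k$ and $(0,4)$ for $c_k$. Let ${\bf d}^k$ be the profile in which $a_k$ votes and everybody else delegates to her predecessor. Write $i\to j$ for the move in which $i$ delegates to $j$. The best responses
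\[
g_2\to b_2,\quad b_2\to a_2,\quad c_1\to g_1,\quad a_2\to c_1,\quad c_2\to g_2,\quad g_1\to b_1,\quad b_1\to a_1
\]
lead from direct voting to ${\bf d}^1$. From there, the best responses
\[
c_1\text{ votes},\quad g_2\text{ votes},\quad a_2\text{ votes},\quad a_1\to c_2,\quad c_1\to g_1,\quad g_2\to b_2
\]
lead to ${\bf d}^2$, and by symmetry the dynamics can return to ${\bf d}^1$. Agents $b_1$ and $b_2$ cannot improve in ${\bf d}^1$, so everybody can be given infinitely many turns. All comparisons are strict, so the cycle survives a small perturbation that makes the values distinct.
\end{example}

\section{Slow Convergence in Delegation Games}

\subsection{Probabilistic Types}

Example~\ref{ex:ring} relies on a carefully chosen schedule. Our main result removes this reliance.

\begin{theorem}\label{thm:random}
There is a constant $c>0$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $n$. There is a delegation game with $n$ agents, on a directed network with in- and out-degrees at most $2$, in which two agents have effort in $(0,\varepsilon]$, all others have effort $0$, every agent has type $1$ with probability at least $1-\varepsilon$, and:
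\begin{enumerate}
\item[(i)] under independent draws, and under shuffled passes, with probability at least $1-2^{-cn}$ no NE is reached in the first $2^{cn}$ turns;
\item[(ii)] for all but a $2^{-cn}$ fraction of the fixed orders, no NE is ever reached;
\item[(iii)] some fixed order reaches an NE in one pass.
\end{enumerate}
\end{theorem}

The construction exploits an asymmetry. A drop reaches all followers at once, whereas a broken chain has to be rebuilt one agent at a time. Long paths can therefore serve as timers.

\paragraph{The Game}
A \emph{line} $X$ is a sequence of agents $X_1,\dots,X_k$ with value $0$ and a common threshold $t_X>0$. It has a \emph{first input} $X_0$ outside the line, and each $X_i$ has an arc to $X_{i-1}$. A \emph{two-way} line also has a \emph{second input} $X_{k+1}$ outside the line, and each $X_i$ also has an arc to $X_{i+1}$. We write $X^*$ for the last agent $X_k$. Agent $X_i$ is \emph{linked} if she delegates to $X_{i-1}$. A line is \emph{full} if all its agents are linked, and \emph{empty} if none is.

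The game has three special agents:
\begin{itemize}
\item $o$ has value $1$, threshold $1$ and no outgoing arc;
\item $x$ has value $2$, threshold $1/2$ and a single arc, to $L^*$;
\item $z$ has value $3$, threshold $1/2$ and a single arc, to $B^*$.
\end{itemize}
It also has five lines, where line $X$ consists of $8\lambda_Xm$ agents:
\begin{center}
\begin{tabular}{c|cccr}
Line $X$ & First input & Second input & $t_X$ & $\lambda_X$\\ \hline
$F$ & $z$ & none & $5/2$ & $1$\\
$A$ & $o$ & $F^*$ & $1/2$ & $2$\\
$L$ & $A^*$ & none & $1/2$ & $16000$\\
$C$ & $x$ & none & $3/2$ & $950$\\
$B$ & $o$ & $C^*$ & $1/2$ & $50$
\end{tabular}
\end{center}
We take the largest integer $m$ for which this uses at most $n$ agents, and leave any remaining agents isolated. Thus $m=\Theta(n)$, and we may assume $m\ge2$. Only $x$ and $z$ have $t<v$, so Fact~\ref{fact:realize} gives a game with the efforts and types required by the theorem.

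The intended behavior is as follows. When $z$ votes, her signal crosses $F$ and turns the agents of $A$ away from $o$. She resigns once the signal of $o$ has crossed $B$, which happens before her own signal can cross $C$. This leaves $L$ without a useful guru, so $x$ votes. While $L$ is being rebuilt, the signal of $x$ crosses $C$ and turns the agents of $B$ away from $o$. Then $x$ resigns, which makes $z$ vote again.

\paragraph{Regular Schedules}
We measure time in \emph{units} of $mn$ turns. A \emph{window} is a block of consecutive turns. A stretch of a schedule is \emph{regular} if the windows inside it satisfy the following, for every line $X=(X_1,\dots,X_k)$:
\begin{enumerate}
\item[(R1)] every window of one unit contains a turn of every agent;
\item[(R2)] every window of $16\lambda_X$ units contains both $X_1,\dots,X_k$ and $X_k,\dots,X_1$ as subsequences;
\item[(R3)] no window of $\lambda_X$ units contains $X_1,\dots,X_k$ as a subsequence.
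\end{enumerate}

\begin{fact}\label{fact:regular}
Under independent draws, shuffled passes, or a uniformly random fixed order, the probability that some window starting at a given turn violates (R1), (R2) or (R3) is at most $(n+15)e^{-m}$ (proof in Appendix~\ref{app}).
\end{fact}

\begin{fact}\label{fact:lines}
During a regular stretch, every line $X$ behaves as follows.
\begin{enumerate}
\item[(a)] If $X$ is empty at time $\alpha$, then $X^*$ is unlinked throughout $[\alpha,\alpha+\lambda_X]$.
\item[(b)] Suppose that, throughout an interval, the first input has a constant signal $h>t_X$ and the second input, if any, votes. Within this interval, $X$ is full after at most $16\lambda_X$ units, it stays full once it is full, and $X^*$ can link only by a move that makes $X$ full.
\item[(c)] Suppose that $X$ is two-way and that, throughout an interval, its second input has a constant signal $h\ge2$. Then $X$ is empty from $16\lambda_X$ units into the interval until its end.
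\item[(d)] Suppose that $X$ is not two-way and that, throughout an interval, its input has a signal below $t_X$. Within this interval no agent of $X$ links, and $X$ is empty after one unit.
\end{enumerate}
\end{fact}
\begin{proof}
(a) If $i\ge2$ and $X_{i-1}$ is unlinked, then $X_{i-1}$ either votes, with signal $0<t_X$, or is a follower of $X_i$. Hence $X_i$ links only while $X_{i-1}$ is linked. The first linking moves of $X_1,\dots,X_k$ after $\alpha$ therefore occur in this order, and (R3) applies.

(b) The chain of the first input avoids $X$, since otherwise it would end at an agent of value $0$. The agents in the longest linked initial segment of $X$ have signal $h$, and all other agents of $X$ have signal $0$. The agents in the segment cannot improve. The agent just after the segment links at her next turn, and no later agent can link. So the segment never shrinks, and it covers $X$ once $X_1,\dots,X_k$ have had turns in this order. Now apply (R2).

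(c) Argue as in (b), with the longest final segment of agents who delegate to their successors. These agents have signal $h$, and all other agents of $X$ have signal at most $v_o=1$.

(d) Every signal available to an agent of $X$ is below $t_X$, so she votes after each of her turns. Now apply (R1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Call a time \emph{ready} if $B$ and $F$ are empty and, in addition, either it is the start of the dynamics, or $A$ and $L$ are full and $x$ delegates. We prove the following claim.

\smallskip
\emph{If the $3\cdot10^5$ units after a ready time are regular, then they contain a move followed by another ready time.}
\smallskip

Shift time so that the given ready time is $0$. The letters (a)--(d) refer to Fact~\ref{fact:lines}.

\emph{Step 1: $C^*$ votes throughout $[1,950]$.} At the start of the dynamics $C$ is empty, and (a) applies. In the other case, $F^*$ votes throughout $[0,1]$ by (a). So $A$ and $L$ stay full during $[0,1]$ by (b), and $x$ keeps delegating, with signal $1<t_C$. By (d), $C$ is empty at time $1$, and again (a) applies.

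\emph{Step 2: $z$ votes, empties $A$, and resigns.} Let $\sigma$ be the first time after $0$ at which $B^*$ is linked. By (a), $\sigma>50$. By Step~1 and (b), $\sigma\le801$ and $B$ is full throughout $[\sigma,950]$. During $[1,\sigma)$, agent $B^*$ either votes or delegates to the voting agent $C^*$, so her signal is $0$. Hence $z$ votes from time $2$ until her first turn after $\sigma$. At that turn she delegates. Denote its time by $\rho$, so that $50<\rho\le802$. By (b), $F$ is full from time $2+16=18$ until $\rho$. By (c), $A$ is empty from time $18+32=50$ until $\rho$, inclusive.

\emph{Step 3: $L$ empties and $x$ votes.} Put $\mu=\rho+2\le804$. Throughout $[\rho,\mu]$ the line $B$ is full, so $z$ keeps delegating, with signal $1<t_F$. By (d), $F$ is empty throughout $[\rho+1,\mu]$. By (a), $A^*$ is unlinked throughout $[\rho,\mu]$. Hence $A^*$ and all agents of $L$ have signal $0$ throughout $[\rho+1,\mu]$. So at time $\mu$ the lines $F$ and $L$ are empty, $B$ is full, $x$ and $C^*$ vote, and $z$ delegates.

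\emph{Step 4: $x$ empties $B$ and resigns.} Let $\nu$ be the first time after $\mu$ at which $x$ delegates, and consider the period from $\mu$ until just before $\nu$. In this period $x$ has signal $2>t_C$. By (b), $C^*$ votes until $C$ is full, and $C$ then stays full. As long as $C^*$ votes, $B$ stays full. Once $C$ is full, the first agent of $B$ to move can only be $B^*$, who obtains signal $2$ and keeps it. So $B^*$ has signal $1$ or $2$ throughout the period. It follows that $z$ keeps delegating, with a signal below $t_F$, and by (d) the line $F$ stays empty.

Applying (b) to $A$ and then to $L$, and then (R1) to $x$, we obtain
\[
\nu\le\mu+16(\lambda_A+\lambda_L)+1<3\cdot10^5 .
\]
Agent $x$ delegates only if $L^*$ has a positive signal. Since $F^*$ votes, this requires $L$ and $A$ to be full. As $L$ was empty at time $\mu$, part (a) gives
\[
\nu>\mu+\lambda_L=\mu+16\lambda_C+16\lambda_B .
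\]
By (b), $C$ is full at time $\mu+16\lambda_C$. By (c), $B$ is empty from $16\lambda_B$ units later until $\nu$, inclusive. Thus $\nu$ is ready, and the claim is proved.

The start of the dynamics is ready, and nobody moves after an NE has been reached. By the claim, if the first $T+6\cdot10^5mn$ turns are regular, then no NE is reached in the first $T$ turns. Take $T=\lceil e^{m/2}\rceil$. By Fact~\ref{fact:regular} and a union bound, these turns fail to be regular with probability $O(ne^{-m/2})$. Since $m=\Theta(n)$, this proves (i).

A fixed order gives a schedule of period $n$, so only $n$ starting turns need to be considered. The entire infinite schedule is therefore regular, except with probability at most $n(n+15)e^{-m}$. This proves (ii).

For (iii), schedule $F$ forwards, $A$ backwards, $L$ forwards, $x$, $C$ forwards, $B$ backwards, and then the remaining agents. Agent $x$ and all line agents obtain signal $3$, which is the highest possible payoff. The only out-neighbor of $z$ is then her follower, so the profile is an NE.
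\end{proof}

All thresholds in this game are at least $1/2$. Replacing the value $0$ by distinct values in $[0,1/2)$ therefore changes no best response, so the theorem does not depend on ties.

\subsection{Deterministic Types}

With deterministic types there are no withdrawals. Resignations alone can still make the dynamics exponentially long, if the schedule is adversarial.

\begin{theorem}\label{thm:tree}
For every $K\ge1$ and every $e\in(0,1/8]$ there is a homogeneous game with $n=5K+3$ agents, all with effort $e$, on an undirected tree of maximum degree $3$, in which some schedule produces at least $2^K$ moves.
\end{theorem}
\begin{proof}
The tree consists of the path
\[
b_0,g_0,c_0,\ a_1,b_1,g_1,c_1,\ \dots,\ a_K,b_K,g_K,c_K
\]
and a leaf $o_k$ attached to each $a_k$. Let $E=3K+3$ and assign the values
\[
v(o_k)=3k,\qquad v(b_k)=3k-1,\qquad v(g_k)=3k-2+E,\qquad v(a_k)=v(c_k)=0 .
\]
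Each agent's threshold is her value minus $E$. Up to an affine map, this is the homogeneous game with efforts $e$ and accuracies $q_i=3/4+e\,v_i/E$, which satisfy $q_i\le1$ and $q_i-e\ge1/2$. Agent $g_k$ has threshold $3k-2$, and all other agents have thresholds below every value. Call a signal \emph{high} if it exceeds $3K$. The value of every $g_k$ is high.

For $k\ge1$, suppose that $b_k$ delegates to $a_k$, $g_k$ to $b_k$, and $c_k$ to $g_k$. We then say that stage $k$ is \emph{at rest} if $a_k$ delegates to $o_k$, and \emph{raised} if $a_k$ delegates to $c_{k-1}$. We define two sequences of moves, both empty for $k=K+1$.

The sequence $\Up(k)$ applies when stages $k,\dots,K$ are at rest and $c_{k-1}$ has a high signal. It consists of the best responses $a_j\to c_{j-1}$ for $j=k,\dots,K$, and it leaves these stages raised.

The sequence $\Down(k)$ applies when stages $k,\dots,K$ are raised and $c_{k-1}$ has signal at most $3k-3$. It leaves these stages at rest, and proceeds as follows.
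\begin{enumerate}
\item Perform $\Down(k+1)$. This applies because $c_k$ has the signal of $c_{k-1}$.
\item Agent $g_k$ switches to voting. Her signal was below her threshold $3k-2$, and her other neighbor is a follower.
\item Perform $\Up(k+1)$. This applies because $c_k$ now has a high signal.
\item Move $a_k\to o_k$. This yields $3k$, whereas $c_{k-1}$ offers at most $3k-3$ and $b_k$ is a follower.
\item Move $g_k\to b_k$. This yields $3k>3k-2$ and is a drop. Stage $k$ is now at rest.
\item Perform $\Down(k+1)$. This applies because $c_k$ now has signal $3k$.
\end{enumerate}
By induction, $\Down(1)$ contains $2^K-1$ drops.

It remains to reach a profile where $\Down(1)$ applies. Starting from direct voting, perform for $k=1,\dots,K$ the moves
\[
a_k\to o_k,\qquad g_k\to b_k,\qquad b_k\to a_k,\qquad c_k\to g_k .
\]
They yield the signals $3k$, $3k-1$, $3k$ and $3k$, and each is the mover's unique best response. All stages are now at rest. Continue with $c_0\to g_0$, then $\Up(1)$, and then the drop $g_0\to b_0$, which yields $-1>t(g_0)=-2$. All stages are now raised and $c_0$ has signal $-1$, so $\Down(1)$ applies. In total there are $2^K$ drops.
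\end{proof}

\section{Guaranteed Convergence in Delegation Games}

\subsection{Deterministic Types}

The next theorem shows that Theorem~\ref{thm:tree} is optimal up to the constant in the exponent. It also shows that Theorem~\ref{thm:random} needs probabilistic types.

\begin{theorem}\label{thm:det}
Consider a game with deterministic types, on any network, in which $\kappa$ agents have positive effort. Every schedule produces at most $2^\kappa(n^2+1)$ moves, and the profile after $2n^2+3n$ rounds is an NE.
\end{theorem}
\begin{proof}
Since $t_i\le v_i$, switching to voting raises the mover's signal. So every drop is a resignation, and it is made by an agent with positive effort.

\emph{Moves.} Let $D_i$ be the number of drops made by $i$. After one of her drops we have $s_i>t_i$. Before her next drop she must switch to voting, which requires $s_i<t_i$. In between, some agent $j$ made a drop that ended at a signal below $t_i$. That signal exceeds $t_j$, so $t_j<t_i$. Hence
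\[
D_i\le1+\sum_{j:\,t_j<t_i}D_j .
\]
Sorting the $\kappa$ agents by threshold gives $\sum_iD_i\le2^\kappa-1$.

In a stretch without drops, signals do not decrease, so at most $n(n-1)$ moves raise the mover's signal. Any other move is made by a guru who delegates for an equal signal. Her signal then stays above her threshold, so she does this at most once in the stretch. Each stretch thus has at most $n^2$ moves, and the first bound follows.

\emph{Rounds.} Let $h_1<\dots<h_\ell$ be the distinct values. Let $S_r$ be the current set of agents with signal at most $h_r$, and put $S_0=\emptyset$ and $T_0=0$. Suppose that $S_{r-1}$ does not change after round $T_{r-1}$. From then on all agents outside $S_{r-1}$ have signal at least $h_r$, so
\begin{equation}\label{eq:star}
\text{no agent $i\notin S_{r-1}$ with $t_i\le h_r$ switches to voting after round $T_{r-1}$.}
\end{equation}
A move that changes $S_r$ either only adds agents to it or only removes agents from it. After round $T_{r-1}$, it can add agents only if it is a drop ending at $h_r$. The mover then has $t_i<h_r$, so by \eqref{eq:star} this is her last drop. Let $k_r$ be the number of such drops. Then $S_r$ changes at most $k_r+(k_r+1)n$ more times. Hence it is constant throughout one of the next $(k_r+1)(n+1)$ rounds, say round $T_r$.

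We show that $S_r$ never changes again. Let $Y=S_r\setminus S_{r-1}$ during round $T_r$, and suppose that agent $i$ makes the first later move that changes $S_r$.

If $i$ leaves $S_r$, then $i\in Y$. Her payoff after her turn in round $T_r$ was at most $h_r$, because $t_i\le v_i$. So $t_i\le h_r$, and she has no out-neighbor outside $S_r$. She therefore cannot leave $S_r$ by delegating, and by \eqref{eq:star} she cannot leave it by voting.

If $i$ enters $S_r$, then she is a guru with $t_i<h_r$ and an out-neighbor in $Y$. That neighbor offered her $h_r$ in round $T_r$, so she was delegating after her turn in that round. By \eqref{eq:star} she cannot have become a guru since. Both cases are impossible.

Each agent has at most one last drop, so $\sum_rk_r\le n$ and $T_\ell\le(\ell+n)(n+1)\le2n(n+1)$. After round $T_\ell$ all signals are constant, and every move reduces the number of gurus. A round that does not begin at an NE contains a move, so $n$ further rounds suffice.
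\end{proof}

Under independent draws a round lasts $O(n\log n)$ turns in expectation, which gives the bound $O(n^3\log n)$ in Table~\ref{tab:results}. The base $2$ in $2^\kappa$ cannot be lowered. The moves in the proof of Theorem~\ref{thm:tree} remain best responses if only $g_0,\dots,g_K$ have positive effort, and they then include $2^{\kappa-1}$ drops.

\subsection{Undirected Networks}

On an undirected network with a fixed order, every neighbor of a guru has a chance to follow her before she moves again. In the absence of ties, this rules out the behavior of Theorem~\ref{thm:random}(ii).

\begin{theorem}\label{thm:undirected}
In every delegation game on an undirected network with pairwise distinct values, every fixed order reaches an NE within $4n$ passes.
\end{theorem}
\begin{proof}
Number the turns $1,2,\dots$. We use the following observation: if an agent's signal is at least $h$ at one time and below $h$ later, then a drop of height at least $h$ occurs in between. We first prove a claim.

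\smallskip
\emph{Every drop at a turn $\alpha>n$ is preceded, by fewer than $3n$ turns, by a drop of strictly greater height.}
\smallskip

Let $h$ be the height of the drop. Suppose first that it is a withdrawal by $i$, so that $h<t_i$. Agent $i$ was delegating after her turn $\alpha-n$, and her signal was then at least $t_i$. So a drop of height at least $t_i>h$ occurred in $(\alpha-n,\alpha)$.

Now suppose that it is a resignation by $g$ in favor of a neighbor $j$. Then $h=v_g$, and $t_g<s_j<h$ at turn $\alpha$. Agent $g$ has been voting since the end of turn $\alpha-n$. At her turn $\beta\in(\alpha-n,\alpha)$, agent $j$ could delegate to $g$, so her payoff after that turn was at least $h$. There are two cases.
\begin{itemize}
\item Agent $j$ was delegating after turn $\beta$. Then her signal fell from at least $h$ to below $h$ during $(\beta,\alpha)$.
\item Agent $j$ was voting after turn $\beta$. Then $t_j\ge h$ and $v_j>t_g$. Since $g$ was voting after turn $\alpha-n$, agent $j$ must have been delegating at that time. So $j$ had signal at least $t_j$ after turn $\beta-n$, and she switched to voting at turn $\beta$. Her signal thus fell below $t_j$ during $(\beta-n,\beta)$.
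\end{itemize}
In both cases a drop of height at least $h$ occurred in $(\alpha-2n,\alpha)$. If its height is exactly $h$, it is not a resignation: only $g$ has value $h$, and she was voting after her only turn in this interval. It is then a withdrawal, which cannot occur in the first pass, and we have seen that a higher drop occurred fewer than $n$ turns before it. This proves the claim.

There are at most $n$ possible heights, so all drops occur in the first $3n-2$ passes. From then on, signals and payoffs do not decrease. After one more pass every payoff is at least the agent's threshold, and nobody switches to voting again. Since values are distinct, every later move is a delegation that strictly raises the mover's signal. In particular there is a last move.

Let $\phi(i)$ be the last turn at which $s_i$ changes, or $0$ if it never does. Suppose that $\phi(i')=\alpha>3n^2$, and let $i\to j$ be the move at turn $\alpha$. Both $i$ and $j$ then lie on the chain of $i'$, and nobody on this chain moves again. Hence $\phi(j)<\alpha$. If $\phi(j)<\alpha-n$, then $j$ already had her final signal at turn $\alpha-n$. That signal exceeded the signal of $i$, so $j$ was not a follower of $i$, and $i$ could have secured this payoff at turn $\alpha-n$. Her move at turn $\alpha$ would then not be an improvement. Therefore $\alpha-n\le\phi(j)<\alpha$.

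Iterating this step backwards from the last move produces distinct agents, so the last move occurs by turn $3n^2+n\cdot n=4n^2$.
\end{proof}

The bound is optimal up to a constant factor. On an effortless homogeneous path $1,\dots,n$ with $q_n>q_1>q_2>\dots>q_{n-1}$ and the order $1,\dots,n$, agent $n-p$ first obtains the signal of agent $n$ in pass $p$. Example~\ref{ex:ring} shows that the theorem does not extend to arbitrary schedules.

\paragraph{Discussion}
One may ask whether Theorem~\ref{thm:random} can be strengthened so that independent draws have a positive probability of never converging. It cannot.

\begin{proposition}\label{prop:as}
Suppose that ties between best responses are broken by a fixed function of the profile. Then, in every delegation game, the dynamics under independent draws reaches an NE with probability $1$ (proof in Appendix~\ref{app}).
\end{proposition}

In particular an NE always exists, and the obstacle is the time needed to reach one. We have not optimized the constants in Theorem~\ref{thm:random}. It is an asymptotic worst-case result, and it is consistent with the fast convergence that \citet{bgl2019} observed. Their simulated games fall under Theorem~\ref{thm:det}.

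\section{Conclusions and Future Work}

Effort alone, or uncertainty about types alone, leaves best response dynamics convergent within polynomially many rounds. On directed networks, an arbitrarily small amount of both can make a random order exponentially slow and almost every fixed order cyclic.

Several questions remain open. We do not know whether independent draws can take superpolynomial time on undirected networks, or whether a single agent with positive effort would suffice in Theorem~\ref{thm:random}. We also do not know whether Theorem~\ref{thm:undirected} holds with tied values, or whether the quadratic number of rounds in Theorem~\ref{thm:det} is ever needed.

\appendix

\section{Proofs of Facts 1--3 and Proposition 1}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:normal}]
By independence, $2p_{i,j}-1=y_iy_j$ for $i\ne j$. So a delegator $i$ with guru $g$ has
\[
2u_i-1=(2p_{i,g}-1)(2q_g-1)=y_iy_g(2q_g-1).
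\]
Suppose that the current profile has no cycle and uses no deleted arc, as is true initially. Then $y_iy_g>0$ for every delegator $i$ and her guru $g$. This gives the stated formula, and shows that all utilities are at least $1/2$. A move $i\to j$ must therefore yield more than $1/2$. So it creates no cycle, and $y_iy_g>0$ for the guru $g$ of $j$. Hence $y_iy_j>0$, and the fact follows by induction.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:realize}]
Apply the map $w\mapsto1/2+\eta w$ to all prescribed numbers, with $\eta>0$ small enough that the resulting $v_i$ and $t_i$ lie in $(0,1)$. If $t_i\ge v_i$, set
\[
y_i=\sqrt{v_i/t_i},\qquad 2q_i-1=\sqrt{v_it_i},\qquad e_i=0 .
\]
If $t_i<v_i$, set $y_i=1$, $2q_i-1=v_i$ and $2e_i=v_i-t_i$. In both cases $q_i\le1$ and $q_i-e_i\ge1/2$, and agent $i$ has value $v_i$ and threshold $t_i$. All $y_i$ are positive, so no arc is deleted. Finally, $y_i\to1$ and $e_i\to0$ as $\eta\to0$.
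\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:regular}]
Fix a line $X$ and let $k=8\lambda_Xm\ge8m$ be its length. The window in (R2) has $2kn$ turns, and the window in (R3) has $kn/8$ turns.

Consider independent draws first. A given agent misses a window of one unit with probability $(1-1/n)^{mn}\le e^{-m}$. When we search greedily for a given subsequence, each turn extends the match with probability $1/n$. By the Chernoff bound, each of the two sequences in (R2) is missing with probability
\[
\Pr\big(\mathrm{Bin}(2kn,1/n)<k\big)\le e^{-k/4}\le e^{-m}.
\]
Condition (R3) fails with probability at most $\binom{kn/8}{k}n^{-k}\le(e/8)^k\le e^{-m}$.

Now consider shuffled passes or a random fixed order. Conditions (R1) and (R2) always hold, because their windows contain at least one and at least $k$ complete passes, respectively. The window in (R3) meets $p\le k/8+1\le k/4$ passes. If it contains $X_1,\dots,X_k$, then this sequence splits into consecutive segments of lengths $k_1,\dots,k_p\ge0$, where the $j$th segment appears in order in the $j$th pass. A given split has probability $\prod_j1/k_j!$. This also holds for a random fixed order, because a uniform permutation induces independent uniform orders on disjoint sets. Summing over all splits gives $p^k/k!\le(e/4)^k\le e^{-m}$.

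A union bound over the $n$ agents and the five lines completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
We consider only profiles without cycles and without deleted arcs. We show by induction on $|M|$ that, for every set $M$ of agents and from every such profile, some sequence of moves by agents in $M$ leads to a profile where no agent in $M$ can improve. The case where $M$ contains all agents proves the proposition, since the dynamics is a finite Markov chain. The case $M=\emptyset$ is trivial.

Form the directed graph whose nodes are the profiles and whose arcs are the moves of agents in $M$. Let $\mathcal C$ be a strongly connected component with no outgoing arc, and suppose for a contradiction that it contains a move. Then it contains a drop, since otherwise no payoff would ever decrease along a closed walk. Let $H$ be the greatest height of a drop in $\mathcal C$.

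A signal above $H$ never decreases in $\mathcal C$, so it is constant throughout $\mathcal C$. It follows that every drop of height $H$ is a resignation. Indeed, an agent who withdraws from signal $H$ has $t_i>H$. She must delegate again in $\mathcal C$, and would then obtain a signal above $H$.

Let $g\in M$ be an agent who makes a drop of height $H$. Choose a profile in $\mathcal C$ for which the set $Z=\{i:s_i\ge H\}$ contains $g$ and is inclusion-maximal subject to this. No delegation crosses between $Z$ and its complement. By induction, moves of agents in $M\setminus Z$ lead to a profile ${\bf d}\in\mathcal C$ where none of them can improve. These moves do not affect the signals in $Z$. By maximality, $Z$ is still the set of agents with signal at least $H$ in ${\bf d}$.

In ${\bf d}$, every agent of $Z$ has the highest signal that she has anywhere in $\mathcal C$, and again no delegation crosses the boundary of $Z$. So moves by agents in $Z$ leave the payoffs outside $Z$ unchanged, and give those agents no better option than they had in ${\bf d}$. Hence no agent outside $Z$ moves anywhere in $\mathcal C$.

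Follow a walk from ${\bf d}$ up to its first drop of height $H$. In this drop a guru $g'\in Z$ delegates to an agent $j$ with $t_{g'}<s_j<H$. Until then all signals in $Z$ are at least $H$, so $j\notin Z$. Throughout $\mathcal C$, the chain of $j$ avoids $Z$ and her signal is constant. So voting is never a best response for $g'$ in $\mathcal C$. But $\mathcal C$ is strongly connected, so $g'$ must return to voting, a contradiction.
\end{proof}

\end{document}
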